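# Omnibus goodness-of-fit testing for tail dependence from finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted least squares methods assess a tail dependence model by evaluating the stable tail dependence function at finitely many points. Since the class of these functions is infinite-dimensional, one expects such a comparison to miss some alternatives. We show that finitely many values single out a tail dependence function among all others if and only if it is max-linear. For $r$ factors in dimension $d$, the number of points required is of order $r\min(r,d)$ in the worst case and of order $r$ for almost all loadings. In particular, it stays bounded as the dimension grows. For a max-linear structural equation model, $2d-2$ explicit points suffice, whatever the number of edges. This follows from an inequality between the extremal coefficient and a sum of prediction errors, in which equality characterizes the model. A quantitative version yields a rank-based omnibus test with four evaluation points per variable. Under a second-order condition with exponent $\alpha$, the test detects alternatives at distance of order $n^{-\alpha/(1+\alpha)}$. This rate is minimax optimal, and faster than the usual rate for estimating tail dependence.

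## 1 Introduction

Joint extremes of asset returns, river flows or insurance claims are often attributed to a few underlying shocks. Max-linear models express this idea directly. They include factor models (Einmahl et al., 2012) and structural equation models on directed acyclic graphs (Gissibl and Klüppelberg, 2018). In either case only the stable tail dependence function $\ell$ is modelled. The restriction on $\ell$ is severe, however, so a check of the fit is needed.

Einmahl et al. (2018) compare a nonparametric estimate of $\ell$ with a parametric one at points $c_1,\dots,c_q$. The weighted sum of squares gives both an estimator and a chi-square test, and it is computable in high dimensions. Those authors contrast their test with the omnibus procedures of Can et al. (2015), which use a whole empirical process and are hard to implement beyond low dimensions. They choose the points so as to identify the parameter *within* the model.

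This paper asks whether the points can be chosen so as to identify $\ell$ among *all* tail dependence functions, and how many points that takes. If they can, a comparison at finitely many points misses no alternative.

The closest result known to us is due to Molchanov and Schmutz (2026). Their Theorem 5.3 characterizes the max-stable laws that are determined by their extremal coefficients, that is, by the values of $\ell$ on $\{0,1\}^d$. Their Theorem 4.1 implies that no finite set of values determines a non-degenerate Hüsler–Reiss law. Extremal coefficients form a coverage function in the sense of computer science. Chakrabarty and Huang (2012) reconstruct a coverage function with $r$ elements and $d$ sets from $O(dr)$ adaptively chosen values. An induction in one of our proofs is modelled on theirs. We allow arbitrary points and loadings, and we find the exact order of the number of points, which is bounded in $d$.

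For structural equation models we obtain more. We show that the extremal coefficient is at most the sum of the errors made in predicting each variable from its parents, in the metric of Davis and Resnick (1993). Equality holds precisely when the model does. Related comparisons of rescaled maxima are used by Klüppelberg and Krali (2021) to recover a causal order. In that work, as in the graph recovery results of Gissibl et al. (2021) and Bücher and Krali (2026), a structural equation model is assumed. Here it is the hypothesis under test. Our test has an optimal separation rate, which is faster than the rate $n^{-\alpha/(1+2\alpha)}$ familiar from the estimation of $\ell$ (Drees and Huang, 1998).

Section 2 characterizes the functions determined by finitely many values and counts the points required. Section 3 presents the inequality and the test. Section 4 revisits the two graphs studied by Einmahl et al. (2018). The appendix contains the proofs.

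## 2 Determining tail dependence from finitely many points

### 2.1 Setup

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with distribution function $F$ and continuous margins $F_j$. Put $U_j=1-F_j(X_j)$. The stable tail dependence function is
$$\ell(x)=\lim_{\tau\downarrow0}\tau^{-1}\,\mathbb P[U_j\le \tau x_j\text{ for some }j],\qquad x\in[0,\infty)^d .$$
Write $e_j$ for the unit vectors, $e_J=\sum_{j\in J}e_j$ and $\mathbf 1=(1,\dots,1)$. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are componentwise. An empty maximum is zero. Put
$$g_x(w)=\max_j x_jw_j,\qquad \mathbb S=\{w\ge0:\|w\|_\infty=1\}.$$
The formula
$$\ell(x)=\int g_x(w)\,H(\mathrm dw)\tag{2.1}$$
is a bijection between tail dependence functions and finite measures $H$ on $\mathbb S$ with $\int w_j\,H(\mathrm dw)=1$ for all $j$; see Beirlant et al. (2004, Chapter 8). We call $H$ the spectral measure. A measure on $[0,\infty)^d$ satisfying the same constraints also defines a tail dependence function. Its spectral measure is the radial projection onto $\mathbb S$, weighted by $\|w\|_\infty$.

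The function $\ell$ is *max-linear with $r$ factors* if $H$ consists of $r$ atoms, $H=\sum_{t=1}^rh_t\delta_{v_t}$. Then $\ell(x)=\sum_tg_x(b_t)$, where the vectors $b_t=h_tv_t$ are the columns of a loading matrix $B=(b_{jt})$ with unit row sums.

**Definition 2.1.** A set $\mathcal C\subset[0,\infty)^d$ *determines* $\ell$ if every tail dependence function that agrees with $\ell$ on $\mathcal C$ equals $\ell$. Let $N(\ell)$ be the smallest size of such a set.

The competitors are unrestricted. The set may depend on $\ell$, so in a test it will have to move with the parameter.

### 2.2 Determining sets

Let $\dot\ell_j$ denote the $j$th partial derivative of $\ell$.

**Theorem 2.1 (Necessity and stability).** *Suppose that a finite set $\mathcal C$ determines $\ell$.*

*(i) The function $\ell$ is max-linear.*

*(ii) There is a constant $\kappa=\kappa(\ell,\mathcal C)$ such that every tail dependence function $\ell'$ satisfies*
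$$\sup_{x\in[0,1]^d}|\ell'(x)-\ell(x)|\le\kappa\max_{c\in\mathcal C}|\ell'(c)-\ell(c)|.$$

*(iii) Unless $\ell(x)=x_1+\dots+x_d$, there are $c\in\mathcal C$ and $j$ with $c_j>0$ such that $\dot\ell_j(c)$ does not exist.*

By (ii), restricting attention to a determining set costs only a constant factor. By (iii), such a set contains points of exactly the kind that the usual Gaussian theory excludes.

**Corollary 2.2.** *Let $\ell$ be max-linear and different from $x_1+\dots+x_d$. Let $\Gamma\subset[0,\infty)$ be finite with $0\in\Gamma$. Suppose that $\dot\ell_j(c)$ exists whenever $c\in\Gamma^d$ and $c_j>0$. Then there is a tail dependence function $\ell'$, not max-linear, such that $\ell'=\ell$ on $\Gamma^d$. Moreover, $\dot\ell'_j$ and $\dot\ell_j$ are equal and constant near each $c\in\Gamma^d$ with $c_j>0$.*

**Remark 2.2.** For points $c_m\in\Gamma^d$, the asymptotic covariance matrix of the empirical tail dependence function depends only on these values and derivatives (Einmahl et al., 2018, Section 2.5). Under the bias conditions used there, the estimated vector thus has the same centring and the same limit law under $\ell$ and $\ell'$. The chi-square limits in that paper are derived from this limit law alone. Hence, when they hold at $\ell$, the asymptotic power of the tests against $\ell'$ equals their level.

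### 2.3 The number of points

Two factors already show why the dimension need not matter. Let $b_1,b_2$ be positive and non-proportional, and put $c_{tj}=(\sum_ib_{it})/b_{jt}$. Then $g_{c_t}(w)\ge\sum_jw_j$, with equality exactly when $w$ is proportional to $b_t$. For any $\ell'$ with spectral measure $H'$,
$$\ell'(c_1)+\ell'(c_2)-\ell'(c_1\vee c_2)=\int (g_{c_1}\wedge g_{c_2})\,\mathrm dH'\ge d .$$
Equality holds if and only if $H'$ is carried by the two directions, and the marginal constraints then fix the masses. So three values determine a member of this $d$-parameter family.

Let $N(d,r)$ be the supremum of $N(\ell)$ over all $d$-variate max-linear functions with at most $r$ factors.

**Theorem 2.3 (Number of points).** *Let $d,r\ge2$.*

*(i) We have $\frac1{12}\,r\min(r,d)\le N(d,r)\le5\,r\min(r,d)$.*

*(ii) If $d\ge r$, then $\binom r2\le N(d,r)\le r^2+5r+1$.*

*(iii) For Lebesgue-almost every $d\times r$ loading matrix, $r\le N(\ell)\le7r-3$.*

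*Consequently, $N(\ell)$ is finite if and only if $\ell$ is max-linear.*

The determining sets in the proof are explicit, and zero loadings are allowed in (i) and (ii). For comparison, the model has $d(r-1)$ parameters. The orders are exact, but we have not found the best constants.

## 3 Max-linear models on directed acyclic graphs

### 3.1 An inequality for the extremal coefficient

Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$ with edge set $\mathcal E$. Label the nodes so that the parents $\mathrm{pa}(j)$ of $j$ precede $j$. For edge weights $\theta=(u_{ij})\in[0,1]^{\mathcal E}$, put
$$p_j=\sum_{i\in\mathrm{pa}(j)}u_{ij}e_i,\qquad m_j(w)=g_{p_j}(w)=\max_{i\in\mathrm{pa}(j)}u_{ij}w_i .$$
Define vectors $a_t=(a_{jt})_{j=1}^d$, for $t=1,\dots,d$, recursively by
$$a_{jt}=0\quad(j<t),\qquad a_{tt}=1,\qquad a_{jt}=m_j(a_t)\quad(j>t).$$

Let $Z_1,\dots,Z_d$ be independent unit Fréchet variables. The structural equations $Y_j=m_j(Y)\vee u_jZ_j$ have the solution $Y=\bigvee_tu_tZ_ta_t$. Its margins are unit Fréchet when $\sum_tu_ta_t=\mathbf 1$, a triangular system that determines $u_1,\dots,u_d$. Let $\Theta$ be the compact set of those $\theta$ for which all $u_t\ge0$. The model is
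$$\mathcal M(G)=\{\ell(\,\cdot\,;\theta):\theta\in\Theta\},\qquad \ell(x;\theta)=\sum_{t=1}^du_t\,g_x(a_t).$$

For an arbitrary tail dependence function $\ell$, the error in predicting variable $j$ from its parents is
$$R_j(\theta;\ell)=2\ell(p_j+e_j)-\ell(p_j)-1=\int|w_j-m_j(w)|\,H(\mathrm dw).$$

**Theorem 3.1 (Characterization of the model).** *For every tail dependence function $\ell$ and every $\theta\in[0,1]^{\mathcal E}$,*
$$\ell(\mathbf 1)\le\sum_{j=1}^dR_j(\theta;\ell).\tag{3.1}$$
*Equality holds if and only if $\theta\in\Theta$ and $\ell=\ell(\,\cdot\,;\theta)$. In particular, for $\theta\in\Theta$,*
$$N(\ell(\,\cdot\,;\theta))\le1+\#\{j:|\mathrm{pa}(j)|\ge1\}+\#\{j:|\mathrm{pa}(j)|\ge2\}\le2d-2.\tag{3.2}$$
*On the complete graph, some parameter values require at least $d/2$ points.*

**Remark 3.1.** The left side of (3.1) does not involve the graph, and $R_j$ involves only the edges into $j$. Thus $\sum_j\min_\theta R_j(\theta;\ell)$ is a score for $G$ that can be computed node by node. It attains its lower bound $\ell(\mathbf 1)$ exactly for the graphs whose model contains $\ell$. The extremal coefficient plays the part that joint entropy plays for ordinary Bayesian networks.

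We measure the distance to the model by
$$\varrho(\ell)=\min_{\ell_0\in\mathcal M(G)}\ \sup_{x\ne0}\frac{|\ell(x)-\ell_0(x)|}{\ell(x)+\ell_0(x)} .$$
This is zero only on $\mathcal M(G)$. For fixed $d$, it is equivalent to the uniform distance on $[0,1]^d$.

To control $\varrho$ uniformly, also for edge weights close to one, we modify (3.1) slightly. Put $f_j=2(e_1+\dots+e_{j-1})$ and
$$\Delta(\theta;\ell)=\sum_{j=1}^d\bigl\{R_j(\theta;\ell)-\ell(f_j+e_j)+\ell(f_j)\bigr\}.$$
Without the factor $2$ in $f_j$, this would telescope to the gap in (3.1).

**Theorem 3.2 (Distance to the model).** *For every tail dependence function $\ell$,*
$$\varrho(\ell)\le\min_{\theta\in[0,1]^{\mathcal E}}\Delta(\theta;\ell)\le20d^2\varrho(\ell).$$

The first inequality is the one that gives power. Its constant is one for every graph and every dimension.

### 3.2 Goodness-of-fit testing

For $\alpha,K>0$, let $\mathcal F(\alpha,K)$ be the class of distributions with continuous margins that have a tail dependence function $\ell$ satisfying
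$$\bigl|\mathbb P[U_j\le y_j\text{ for some }j]-\ell(y)\bigr|\le K\|y\|_\infty^{1+\alpha},\qquad y\in[0,1/d]^d .\tag{3.3}$$
No differentiability is assumed. We test $\ell\in\mathcal M(G)$ from $2n$ independent observations.

One half of the sample sets the thresholds. Let $\xi_j$ and $\zeta_j$ be the $k$th and the $(4k)$th smallest value of $U_j$ in that half. For $y\in\prod_{i\in\mathrm{pa}(j)}[0,\zeta_i]$, define subsets of $[0,1]^d$ by
$$E_j=\{z:z_j\le\xi_j\},\qquad Q_j=\bigcup_{i<j}\{z:z_i\le\zeta_i\},\qquad P_j(y)=\bigcup_{i\in\mathrm{pa}(j)}\{z:z_i\le y_i\}.$$
Let $\nu_n(A)$ be the number of vectors $U$ from the other half that fall in $A$. The test statistic is
$$T_{n,k}=\sum_{j=1}^d\min_y\nu_n\bigl(D_j(y)\bigr),\qquad D_j(y)=(E_j\cap Q_j)\,\triangle\,P_j(y).$$

The statistic counts two kinds of observations. In the first kind, a parent is extreme enough to make variable $j$ extreme, but it does not. In the second kind, variable $j$ is extreme together with an earlier variable, but no parent accounts for it. Only comparisons within a coordinate are involved, so $T_{n,k}$ is a function of the ranks.

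Since $P_j\subset Q_j$, we have
$$1_{D_j}=2\cdot 1_{E_j\cup P_j}-1_{P_j}-1_{E_j}-1_{E_j\cup Q_j}+1_{Q_j}.\tag{3.4}$$
So $T_{n,k}/k$ is a sample version of $\min_\theta\Delta(\theta;\ell)$. Apart from marginal counts, the criterion evaluates the empirical tail dependence function at four points per node. In Einmahl et al. (2018) the weight matrix is updated with the parameter; here the points are.

**Theorem 3.3 (Finite-sample bounds).** *Let $F\in\mathcal F(\alpha,K)$, let $1\le k\le n/(5d)$ be an integer, and put $\beta=K(5k/n)^\alpha$. For $\gamma\in(0,1)$, each of the two inequalities*
$$\frac{\varrho(\ell)-50d\beta}{4d^3}-\frac{d}{2\gamma k}\ \le\ \frac{T_{n,k}}k\ \le\ \frac{25d\,\{\beta+2d\varrho(\ell)\}}{\gamma}$$
*holds with probability at least $1-\gamma-16d/k$.*

No term of order $k^{-1/2}$ appears, although both the margins and the parameter are estimated. Under the customary condition on $k$, this gives an omnibus test that does not involve $K$.

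**Corollary 3.4.** *Let $k\to\infty$ and $\sqrt k\,(k/n)^\alpha\to0$, and reject when $T_{n,k}>\sqrt k$. Uniformly over $\mathcal F(\alpha,K)$, the rejection probability tends to zero if $\ell\in\mathcal M(G)$, and to one if $\varrho(\ell)\ge5d^3/\sqrt k$.*

A larger $k$ gives the optimal rate.

**Theorem 3.5 (Minimax separation rate).** *Fix $G$, $\alpha$, $K$ and $\gamma\in(0,1/3)$, and put $\delta_n=n^{-\alpha/(1+\alpha)}$. There are constants $0<c<C$ with the following properties.*

*(i) Take $k=\lceil1/\delta_n\rceil$ and reject when $T_{n,k}>25dk\beta/\gamma$. Uniformly over $\mathcal F(\alpha,K)$, the rejection probability is at most $\gamma+o(1)$ if $\ell\in\mathcal M(G)$, and at least $1-\gamma-o(1)$ if $\varrho(\ell)\ge C\delta_n$.*

*(ii) For every $\ell_0\in\mathcal M(G)$ and all large $n$, there are two distributions in $\mathcal F(\alpha,K)$, with tail dependence functions $\ell_0$ and $\ell_1$, such that $\varrho(\ell_1)\ge c\delta_n$ and the two error probabilities of any test between them sum to at least $1-\gamma$.*

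The two distributions in (ii) have uniform margins. Knowing the margins and the parameter value under the null hypothesis would therefore not improve the rate.

**Remark 3.2.** The critical values above are conservative bounds. We do not derive a limit law for $T_{n,k}$, and we have not studied its calibration in small samples.

## 4 Two graphs revisited

The simulation study of Einmahl et al. (2018, Section 3.3) uses four nodes, the weights $(u_{12},u_{13},u_{24},u_{34})=(0.3,0.8,0.4,0.55)$, and $72$ points of $\{0,1/2,1\}^4$. The second column of the loading matrix is $(0,0.7,0,0.28)$. Replace it by the two columns
$$(0,\,0.6,\,0,\,0.28)\qquad\text{and}\qquad(0,\,0.1,\,0,\,0).$$
In all three vectors, the fourth entry is less than half the second. Hence neither the values on the grid nor the partial derivatives in positive coordinates change. The new function has five factors, so it is not a structural equation model on any graph with four nodes. The $72$ points cannot reveal this.

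By Theorem 3.1, the five points
$$\mathbf 1,\quad(u_{12},1,0,0),\quad(u_{13},0,1,0),\quad(0,u_{24},u_{34},0),\quad(0,u_{24},u_{34},1)$$
distinguish $\ell(\,\cdot\,;\theta)$ from this alternative and from every other one.

The model for European stock markets in Section 4 of the same paper has ten nodes and $14$ parameters, and it is checked at $1140$ points. Nine nodes have a parent, and five of them have two. By (3.2), each member of this model is determined among all ten-dimensional tail dependence functions by $15$ values.

## A Proofs

**Lemma A.1.** *Let $\mathcal C$ be a finite set that determines a max-linear function $\ell$, and let $v$ be an atom of $H$. For $c\in\mathcal C$, put $J_c=\{j:c_jv_j=g_c(v)>0\}$. Join two indices if they lie in a common $J_c$. The resulting graph on $\{j:v_j>0\}$ is connected.*

*Consequently, the numbers $\log(v_i/v_j)$, taken over all atoms $v$ and all $i,j$ with $v_iv_j>0$, span a space of dimension at most $(d-1)|\mathcal C|$ over $\mathbb Q$.*

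*Proof.* Suppose that the graph has a component $I$ that is not the whole vertex set. Put
$$v^{(s)}=v+s\sum_{i\in I}v_ie_i,\qquad|s|\le\varepsilon .\tag{A.1}$$
Each $J_c$ is contained in $I$ or disjoint from it. For small $\varepsilon$, the map $s\mapsto g_c(v^{(s)})$ is therefore affine for every $c\in\mathcal C$. Spread the mass of $v$ uniformly over the segment (A.1). This preserves the marginal constraints and the values on $\mathcal C$. The vectors $v^{(s)}$ have distinct directions, so the new function is not max-linear. This is a contradiction.

If $i,j\in J_c$, then $\log(v_i/v_j)=\log(c_j/c_i)$. For each $c$, the latter numbers span a space of dimension at most $d-1$. Summing along paths gives the second claim. ∎

*Proof of Theorem 2.1.* (i) Consider the hyperplanes $\{c_iw_i=c_jw_j\}$ with $c\in\mathcal C$, $i\ne j$ and $c_ic_j>0$. They cut $[0,\infty)^d$ into finitely many closed polyhedral cones, on each of which all $g_c$ are linear. Let $\mathcal V\subset\mathbb S$ be the finite set of generators of their extreme rays.

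By Carathéodory's theorem, we can write $w=\sum_{v\in\mathcal V}\lambda_v(w)v$ with measurable $\lambda_v\ge0$, using for each $w$ only the generators of one cone that contains it. Then $g_c(w)=\sum_v\lambda_v(w)g_c(v)$ for $c\in\mathcal C$.

Let $\ell'$ have spectral measure $H'$, and put $h'_v=\int\lambda_v\,\mathrm dH'$. Then
$$h'\ge0,\qquad\sum_vh'_vv=\mathbf 1,\qquad\sum_vh'_vg_c(v)=\ell'(c)\quad(c\in\mathcal C).\tag{A.2}$$
For $\ell'=\ell$, this exhibits a max-linear function that agrees with $\ell$ on $\mathcal C$. Hence $H=\sum_{v\in\mathcal V}h_v\delta_v$ for some $h\ge0$.

(ii) Since $\mathcal C$ determines $\ell$, the vector $h$ is the only solution of (A.2) with $\ell$ in place of $\ell'$. By Hoffman (1952), the distance from a point to a non-empty polyhedron is at most a constant times the largest violation of its defining constraints. Thus
$$\|h'-h\|_1\le\kappa\max_{c\in\mathcal C}|\ell'(c)-\ell(c)|.$$

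No cone contains two atoms of $H$. Otherwise, replacing the two columns by their sum would change $H$ without changing the values on $\mathcal C$. For each $w$, therefore, at most one $v$ has both $h_v>0$ and $\lambda_v(w)>0$. Since $g_x$ is monotone and sublinear,
$$\sum_{v:h_v>0}\lambda_v(w)g_x(v)\le g_x(w)\le\sum_v\lambda_v(w)g_x(v).$$
Integrate with respect to $H'$. For $x\in[0,1]^d$, both resulting bounds on $\ell'(x)$ are within $\|h'-h\|_1$ of $\ell(x)$.

(iii) Some atom $v$ has two positive coordinates. By Lemma A.1, some $J_c$ has at least two elements. For $j\in J_c$, the left and right derivatives of $x\mapsto g_x(v)$ in the $j$th coordinate differ at $c$. The other terms of $\ell$ are convex and cannot cancel this jump. ∎

*Proof of Corollary 2.2.* By the last argument, $|J_c|\le1$ for every atom and every $c\in\Gamma^d$. Choose an atom $v$ with two positive coordinates, and let $I$ consist of one of them. Spread the mass of $v$ as in (A.1). The resulting function $\ell'$ is not max-linear and agrees with $\ell$ on $\Gamma^d$.

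Let $c_j>0$. For small $\varepsilon$ and $x$ near $c$, the $j$th partial derivative of $x\mapsto g_x(v^{(s)})$ equals $v_j^{(s)}$ if $J_c=\{j\}$ and zero otherwise. This includes the case $g_c(v)=0$, in which $v_j=0$. Its average over $s$ is its value at $s=0$. The contributions of the other atoms are unchanged and, for the same reason, locally constant. ∎

**Lemma A.2.** *Let $\ell,\ell'$ have spectral measures $H,H'$. Let $x\ge0$, $s\ge0$ and $\eta>0$ satisfy $H(s<g_x\le s+2\eta)=0$.*

*(a) If $\ell'=\ell$ at $x\vee s\mathbf 1$ and $x\vee(s+\eta)\mathbf 1$, then $H'(g_x\le s)\le H(g_x\le s)$.*

*(b) If, in addition, $\ell'=\ell$ at $x\vee(s+2\eta)\mathbf 1$, then $H'(g_x\le\sigma)=H(g_x\le s)$ for all $\sigma\in[s,s+2\eta)$.*

*Proof.* On $\mathbb S$ we have $g_{x\vee\sigma\mathbf 1}=g_x\vee\sigma$. Hence, for $0\le s_0<s_1$,
$$\ell'(x\vee s_1\mathbf 1)-\ell'(x\vee s_0\mathbf 1)=\int_{s_0}^{s_1}H'(g_x\le\sigma)\,\mathrm d\sigma,$$
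and likewise for $\ell$. The integrand is non-decreasing and right-continuous. In case (a), its average over $[s,s+\eta]$ is $H(g_x\le s)$. In case (b), it has the same average over $[s+\eta,s+2\eta]$. Both claims follow. ∎

If $H$ has finite support, a suitable $\eta$ exists for all $x$ and $s$.

*Proof of Theorem 2.3.* **Upper bounds.** List the atoms $v_1,\dots,v_r$ in increasing lexicographic order, and put $A_t=\{w\in\mathbb S:w\le v_t\}$. For $s<t$, let $j(s,t)$ be the first coordinate in which $v_s$ and $v_t$ differ. In that coordinate $v_s$ is the smaller. Put $\Lambda_t=\{j(s,t):s<t\}$, so that $|\Lambda_t|\le\min(t-1,d)$.

For $j\in\Lambda_t$, choose $\tau_{jt}\in(0,v_{jt})$ at least as large as every $v_{js}$ that is smaller than $v_{jt}$. Put $A_{tj}=A_t\cap\{w_j\le\tau_{jt}\}$.

We first choose points such that any $\ell'$ agreeing with $\ell$ at them has
$$H'(\mathbb S)=H(\mathbb S),\qquad H'(A_t)=H(A_t),\qquad H'(A_{tj})\le H(A_{tj})\quad(j\in\Lambda_t).\tag{A.3}$$
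The point $\mathbf 1$ gives the first relation. Fix $\eta_0>0$ such that $2\eta_0$ is smaller than all positive coordinates of all atoms. For each $t$, proceed as follows.

- If $Z=\{j:v_{jt}=0\}$ is non-empty, apply Lemma A.2(b) with $x=e_Z$, $s=0$ and $\eta=\eta_0$. Three points ensure that $H'(0<g_{e_Z}\le\eta_0)=0$.
- Let $c_t$ have coordinates $1/v_{jt}$ outside $Z$ and $1/\eta_0$ on $Z$. The sets $\{g_{c_t}\le1\}$ and $A_t$ differ by a null set of both $H$ and $H'$. By Lemma A.2(b) with $x=c_t$ and $s=1$, three more points give the second relation.
- For each $j\in\Lambda_t$, apply Lemma A.2(a) with $x=c_t\vee(e_j/\tau_{jt})$ and $s=1$. Two points give the third relation.

Next we show that (A.3) forces $H'=H$. The sets $V_t=A_t\setminus\bigcup_{s<t}A_s$ are disjoint. We claim that $H'(V_t)=h_t$, and we assume this for all smaller indices.

Put $I_t=\{s<t:v_s\le v_t\}$. By the ordering, the atoms in $A_t$ are $v_t$ and the $v_s$ with $s\in I_t$. For $s\in I_t$ we have $V_s\subset A_t$.

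Now take $j\in\Lambda_t$. Each atom $v_s\in A_{tj}$ has $s\in I_t$ and $V_s\subset A_s\subset A_{tj}$. The $H'$-masses of these sets $V_s$ sum to $H(A_{tj})$, which is at least $H'(A_{tj})$. Hence $A_{tj}\subset\bigcup_{s\in I_t}V_s$ up to an $H'$-null set.

If $s<t$ and $s\notin I_t$, then $V_s\cap A_t\subset A_{t,j(s,t)}$, and so $H'(V_s\cap A_t)=0$ by disjointness. It follows that
$$H'(V_t)=H'(A_t)-\sum_{s\in I_t}h_s=h_t,$$
which proves the claim.

Since the total masses agree, the sets $V_t$ carry $H'$. The marginal constraints give
$$\sum_t\int_{V_t}(v_t-w)\,H'(\mathrm dw)=\sum_th_tv_t-\mathbf 1=0 .$$
The integrands are non-negative, so $w=v_t$ almost everywhere on $V_t$. Thus $H'=H$.

We have used at most $1+6r+2\sum_t\min(t-1,d)$ points. This is at most $r^2+5r+1$ and at most $(2d+6)r$, which gives the upper bounds in (i) and (ii).

For almost every $B$, all entries are positive and the ratios $b_{1t}/b_{2t}$ are distinct. Then the step for zero coordinates is not needed, $\Lambda_1$ is empty, and $\Lambda_t\subset\{1,2\}$. The count is at most $1+3r+4(r-1)=7r-3$.

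**Lower bound in (iii).** For almost every $B$, the numbers $\log b_{jt}$ are linearly independent over $\mathbb Q$. Indeed, a non-trivial rational combination of them is real analytic and unbounded on the product of open simplices, so its zero set is null. The $r(d-1)$ numbers $\log(b_{jt}/b_{1t})$, $j\ge2$, are then independent too. Lemma A.1 gives $N(\ell)\ge r$.

**Lower bounds in (i) and (ii).** We compare matrices that all have the same row sums. Normalizing the rows is then one fixed rescaling of the coordinates of $x$, and we omit it.

For a positive vector $z$, let $z^i$ be obtained by halving coordinate $i$, and $z^{ij}$ by halving coordinates $i$ and $j$. An *exchange* replaces two columns $z^i,z^j$ by $z,z^{ij}$. It preserves the row sums.

Fix $x$. Let $P\ge Q$ be the two numbers $x_iz_i$ and $x_jz_j$, and put $R=\max_{l\ne i,j}x_lz_l$. The exchange lowers the value of the function at $x$ by
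$$\max(P/2,Q,R)-\max(P/2,R).$$
So it changes that value if and only if
$$Q>P/2\quad\text{and}\quad Q>R.\tag{A.4}$$
This holds at $x=e_i/z_i+e_j/z_j$, so every exchange produces a different function. A determining set must therefore contain a point satisfying (A.4) for each available exchange.

If $d\ge r$, take $z=\mathbf 1$ and the columns $z^1,\dots,z^r$. A point satisfies (A.4) for at most one pair $\{i,j\}$. This proves (ii).

In general, put $m=\lfloor\min(r,d)/2\rfloor$. For $a=1,\dots,\lfloor r/(2m)\rfloor$, let $z(a)$ have its first $m$ coordinates equal to $4^a$ and the others equal to one. Take the columns $z(a)^i$ with $i\le2m$, and consider the exchanges $(a,i,j)$ with $i\le m<j\le2m$.

Condition (A.4) implies that $x_i$ is the unique largest of the first $m$ coordinates and that $x_j$ is the unique largest of the others. It also implies $1/2<4^ax_i/x_j<2$. Thus $x$ determines $(a,i,j)$, and
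$$N(d,r)\ge m^2\lfloor r/(2m)\rfloor\ge mr/4\ge r\min(r,d)/12 .\qquad∎$$

In the remaining proofs, $M_j(w)=\max_{i<j}w_i$, so that $m_j\le M_j$. We use the identity
$$|a-m|-(a-M)_+=|a\wedge M-m|,\qquad a\ge0,\quad0\le m\le M .\tag{A.5}$$
For any numbers $\lambda_{ij}\ge1$, the definition of $a_t$ gives
$$w_j\wedge\max_{i<j}\lambda_{ij}w_i=m_j(w)\qquad\text{for all }j,\text{ if }w\text{ is a multiple of some }a_t.\tag{A.6}$$
Indeed, both sides vanish for $j\le t$, and both equal $w_j$ for $j>t$.

*Proof of Theorem 3.1.* We have $\sum_j(w_j-M_j)_+=\max_jw_j$. By (A.5),
$$\sum_jR_j(\theta;\ell)-\ell(\mathbf 1)=\sum_j\int|w_j\wedge M_j-m_j|\,\mathrm dH\ge0 .$$
By (A.6), equality holds for $\ell=\ell(\,\cdot\,;\theta)$.

Conversely, suppose that $w_j\wedge M_j=m_j$ almost everywhere, for all $j$. If all weights into $j$ are smaller than one, then $M_j>0$ implies $m_j<M_j$, and hence $w_j=m_j$. If $u_{ij}=1$ for some $i$, then $w_j\ge m_j\ge w_i$. The outer terms both integrate to one, so again $w_j=m_j$ almost everywhere.

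Thus almost every $w$ satisfies $w_j=m_j(w)$ for all $j>t$, where $t$ is the index of its first positive coordinate. This means that $w=w_ta_t$. It follows that $\ell(x)=\sum_t\tilde u_tg_x(a_t)$ for some $\tilde u_t\ge0$. The marginal constraints read $\sum_t\tilde u_ta_t=\mathbf 1$. Hence $\tilde u_t=u_t$, so $\theta\in\Theta$ and $\ell=\ell(\,\cdot\,;\theta)$.

Inequality (3.1) involves only the points $\mathbf 1$, $p_j+e_j$ and $p_j$. All tail dependence functions agree at points with at most one positive coordinate. Omitting these gives (3.2).

On the complete graph, choose weights in $(\varepsilon,2\varepsilon)$ with rationally independent logarithms. For small $\varepsilon$, all $u_t$ are positive and $a_{jt}=u_{tj}$ for $j>t$. By Lemma A.1, a determining set satisfies $(d-1)|\mathcal C|\ge\binom d2$. ∎

**Lemma A.3.** *Let $\theta\in[0,1]^{\mathcal E}$, and let $\widetilde M_j(w)=\max_{i<j}\lambda_{ij}w_i$ with all $\lambda_{ij}\ge2$. Then*
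$$\varrho(\ell)\le\delta:=\sum_j\int\eta_j\,\mathrm dH,\qquad\text{where }\eta_j=|w_j\wedge\widetilde M_j-m_j| .$$

*Proof.* Since $\varrho\le1$, we may assume $\delta<1$. For $w\in\mathbb S$, let $t=t(w)$ be the last index with $w_t>\widetilde M_t(w)$. It exists, because the first positive coordinate qualifies. Put $\epsilon_j=\max_{i\le j}|w_i-w_ta_{it}|$.

We have $\eta_t=\widetilde M_t-m_t\ge M_t=\epsilon_t$. For $j>t$ we have $\eta_j=|w_j-m_j(w)|$. Since the weights are at most one,
$$|w_j-w_ta_{jt}|\le\eta_j+|m_j(w)-m_j(w_ta_t)|\le\eta_j+\epsilon_{j-1}.$$
By induction, $\|w-w_ta_t\|_\infty\le\sum_j\eta_j(w)$.

Put $\tilde u_t=\int_{\{t(w)=t\}}w_t\,\mathrm dH$ and $\tilde\ell(x)=\sum_t\tilde u_tg_x(a_t)$. Then
$$|\tilde\ell(x)-\ell(x)|\le\delta\|x\|_\infty\le\delta\,\ell(x).$$
In particular, $\sigma_j=\tilde\ell(e_j)$ lies in $[1-\delta,1+\delta]$. Define $\ell_0(x)=\tilde\ell(x_1/\sigma_1,\dots,x_d/\sigma_d)$.

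For $i\in\mathrm{pa}(j)$ we have $a_{jt}\ge u_{ij}a_{it}$ for all $t$, so $u'_{ij}=u_{ij}\sigma_i/\sigma_j\le1$. The weights $u'_{ij}$ generate the vectors with coordinates $a'_{jt}=a_{jt}\sigma_t/\sigma_j$. Moreover, $\ell_0(x)=\sum_t(\tilde u_t/\sigma_t)g_x(a'_t)$ and $\ell_0(e_j)=1$. Hence $\ell_0\in\mathcal M(G)$.

By monotonicity and homogeneity,
$$\frac{1-\delta}{1+\delta}\,\ell\le\ell_0\le\frac{1+\delta}{1-\delta}\,\ell .$$
This is equivalent to $|\ell-\ell_0|\le\delta(\ell+\ell_0)$. ∎

*Proof of Theorem 3.2.* By (A.5),
$$\Delta(\theta;\ell)=\sum_j\int|w_j\wedge2M_j-m_j|\,\mathrm dH .\tag{A.7}$$
The first inequality is therefore Lemma A.3.

Let $\ell_0=\ell(\,\cdot\,;\theta)$ attain $\varrho(\ell)$. By (A.6), $\Delta(\theta;\ell_0)=0$. Up to an additive constant, $\Delta$ is a linear combination of values on $[0,2]^d$ whose absolute coefficients sum to at most $5d$. On that cube, $|\ell-\ell_0|\le4d\varrho(\ell)$. The second inequality follows. ∎

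*Proof of Theorem 3.3.* Write $\tau=k/n$ and $\varrho=\varrho(\ell)$. Apply Chebyshev's inequality to the binomial counts. The events $\xi_j<\tau/2$, $\xi_j>3\tau/2$, $\zeta_j<3\tau$ and $\zeta_j>5\tau$ have probabilities at most $2/k$, $6/k$, $3/k$ and $5/k$. So, outside an event of probability at most $16d/k$,
$$\tau/2\le\xi_j\le3\tau/2,\qquad3\tau\le\zeta_j\le5\tau\qquad\text{for all }j.$$
We condition on thresholds satisfying these bounds. Note that $\zeta_i/\xi_j\ge2$.

For a vector $U$ independent of the thresholds, put $\pi_j(y)=\mathbb P[U\in D_j(y)]$. Also put
$$I_j(y;\ell)=\int\Bigl|\xi_jw_j\wedge\max_{i<j}\zeta_iw_i-\max_{i\in\mathrm{pa}(j)}y_iw_i\Bigr|\,H(\mathrm dw).$$
Take expectations in (3.4), and replace each probability by the corresponding value of $\ell$. By (A.5), the result is $I_j(y;\ell)$. All arguments lie in $[0,5\tau]^d$, the term for $E_j$ is exact, and the other absolute coefficients sum to five. Hence (3.3) gives
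$$|\pi_j(y)-I_j(y;\ell)|\le25\tau\beta .\tag{A.8}$$

**Upper bound.** Let $\ell_0=\ell(\,\cdot\,;\theta)$ attain $\varrho$. At node $j$, take $y_i=u_{ij}\xi_j\le\zeta_i$. By (A.6), $I_j(y;\ell_0)=0$. On $[0,5\tau]^d$ we have $|\ell-\ell_0|\le10d\tau\varrho$, so $I_j(y;\ell)\le50d\tau\varrho$. By (A.8), the conditional expectation of $T_{n,k}$ is at most $25dk(\beta+2d\varrho)$. Markov's inequality gives the claim.

**Lower bound.** Put $\epsilon_j=\min_y\pi_j(y)$, which is attained by continuity, and $\epsilon=\max_j\epsilon_j$. At node $j$, take a minimizer $y$ and put $y'_i=y_i\wedge\xi_j$. Since the margins are uniform,
$$y_i-y'_i\le\mathbb P[U_i\le y_i,\ U_j>\xi_j]\le\epsilon_j .$$
There are at most $d-1$ parents, so $\pi_j(y')\le d\epsilon_j$. Apply Lemma A.3 with $u_{ij}=y'_i/\xi_j$ and $\lambda_{ij}=\zeta_i/\xi_j$. Together with (A.8), it yields
$$\varrho\le\sum_j\frac{d\epsilon_j+25\tau\beta}{\xi_j}\le\frac{2d^2\epsilon}{\tau}+50d\beta .\tag{A.9}$$

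Fix $j$ with $\epsilon_j=\epsilon$. For $i\in\mathrm{pa}(j)$, let $y_i^*$ be the largest number in $[0,\zeta_i]$ such that
$$W_i=\{z:z_i\le y_i^*,\ z_j>\xi_j\}$$
has probability at most $\epsilon/d$. If $y_i^*<\zeta_i$, this probability equals $\epsilon/d$ by continuity.

Put $W_0=(E_j\cap Q_j)\setminus P_j(y^*)$. The set $D_j(y^*)$ is the union of $W_0$ and the sets $W_i$, and it has probability at least $\epsilon$. Hence $W_0$ has probability at least $\epsilon/d$.

If $y\le y^*$, then $D_j(y)\supset W_0$. Otherwise $y_i^*<y_i\le\zeta_i$ for some $i$, and $D_j(y)\supset W_i$. Therefore $T_{n,k}$ is at least the minimum of at most $d$ binomial variables, each with mean $\mu\ge n\epsilon/d$.

Put $b=d/(2\gamma)$. By Chebyshev's inequality, such a variable is smaller than $\mu/2-b$ with probability at most
$$\frac{\mu}{(\mu/2+b)^2}\le\frac1{2b}=\frac\gamma d .$$
So $T_{n,k}\ge n\epsilon/(2d)-d/(2\gamma)$ with conditional probability at least $1-\gamma$. Now insert (A.9). ∎

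*Proof of Corollary 3.4.* We have $k/n\to0$ and $k\beta=o(\sqrt k)$. Fix $\gamma$. Under the null hypothesis, the upper bound on $T_{n,k}$ in Theorem 3.3 is $o(\sqrt k)$. Under the stated alternatives, the lower bound is at least $(5/4-o(1))\sqrt k$. Let $n\to\infty$ and then $\gamma\downarrow0$. ∎

*Proof of Theorem 3.5.* (i) For this choice of $k$, the sequence $k\beta$ is bounded, and $k\varrho(\ell)\ge C$ under the alternative. For $C$ large enough, both claims follow from Theorem 3.3.

(ii) For any $\ell$, there is a random vector $V$ with uniform margins such that
$$\mathbb P[V_j\le y_j\text{ for some }j]=\ell(y),\qquad y\in[0,1/d]^d .\tag{A.10}$$
To construct it, draw $W$ from $H/\ell(\mathbf 1)$ and, independently, $R$ uniformly from $(0,1/d)$. With probability $\ell(\mathbf 1)/d$, put $V_j=R/W_j$ for all $j$. Otherwise put $V_j=\infty$ for all $j$. Then replace every coordinate exceeding $1/d$ by an independent uniform variable on $(1/d,1)$. Formula (2.1) gives (A.10), and the margins are uniform.

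Fix $\ell_*\notin\mathcal M(G)$, for instance the logistic function $\ell_*(x)=\|x\|_2$. Let $U$ and $V$ be independent vectors satisfying (A.10) for $\ell_0$ and $\ell_*$, respectively. Define $\tau$ by $2nK\tau^{1+\alpha}=\gamma$, and put $\delta=K\tau^\alpha/d$. For large $n$ we have $d\tau\le1$ and $\delta\le1$.

Choose an event $A$ of probability $d\tau$ that contains $\{\min_jU_j\le\tau\}$, with $(U,1_A)$ independent of $V$. Let $\Phi_j$ be the conditional distribution function of $U_j$ given $A$. Then $\Phi_j(y)=y/(d\tau)$ for $y\le\tau$.

Put $U'=U$ outside $A$, and $U'_j=\Phi_j^{-1}(V_j)$ on $A$. The margins of $U'$ are uniform. For $y\in[0,\tau]^d$,
$$\mathbb P[U'_j\le y_j\text{ for some }j]=d\tau\,\ell_*\bigl(y/(d\tau)\bigr)=\ell_*(y).$$
For all other $y\in[0,1/d]^d$, this probability differs from $\ell_*(y)$ by at most $d\|y\|_\infty\le d\tau^{-\alpha}\|y\|_\infty^{1+\alpha}$.

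As null distribution, take the law of $\mathbf 1-U$. As alternative, take its mixture with the law of $\mathbf 1-U'$, with weights $1-\delta$ and $\delta$. By the choice of $\delta$, both belong to $\mathcal F(\alpha,K)$. The alternative has tail dependence function $\ell_1=(1-\delta)\ell_0+\delta\ell_*$.

The total variation distance between the two laws is at most $\delta d\tau=\gamma/(2n)$. For samples of size $2n$ it is at most $\gamma$. The error probabilities of any test therefore sum to at least $1-\gamma$.

Finally, by (A.7), $\Delta(\theta;\ell)$ is non-negative and affine in $\ell$. Using both inequalities of Theorem 3.2,
$$20d^2\varrho(\ell_1)\ge\min_\theta\Delta(\theta;\ell_1)\ge\delta\min_\theta\Delta(\theta;\ell_*)\ge\delta\,\varrho(\ell_*).$$
Here $\varrho(\ell_*)>0$, and $\delta$ is a constant multiple of $\delta_n$. ∎
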